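# The Exact Worst-Case Gain Margin of Higher-Order Complementary Filters on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie group observer of Zlotnik and Forbes filters the gradient of an invariant cost through a linear system $H(s)$. It is known to be locally asymptotically stable when $H(s)$ is strictly positive real with feedthrough. This paper assigns to every stable filter a margin $\mu^*(H)$, computed from its frequency response. If the second derivative of the cost stays uniformly below this margin, then on any connected Lie group, with exact measurements, every error trajectory approaches the critical set. Convergence to the true state is almost global if the cost is analytic or has isolated critical points, and the undesired critical points are strict saddles. Filters of any relative degree are admitted. The margin is exact in the worst case. When $H(0)$ has positive definite symmetric part, every larger bound admits a compact group, a metric, and a cost for which the observer built from parallel copies of $H(s)$ has a nonconvergent trajectory. For Morse costs and bounded motions, the convergence results extend to constant and harmonic velocity disturbances, with a corrected adaptation law when the filter is not strictly positive real.

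## I. Introduction

Attitude and pose are elements of Lie groups, and observers that respect this structure can converge from very large initial errors. The complementary filter on $SO(3)$ [2] is the standard example. It was extended to general groups in [3], where a static gradient innovation gives almost global convergence for suitable costs. Velocity bias was added in [4], with a local stability guarantee.

Zlotnik and Forbes [1] inserted a linear filter $H(s)$ between the gradient and the innovation, so that the noise response can be shaped. Their main theorem assumes that $H(s)$ is strictly positive real (SPR) plus a positive semidefinite feedthrough, and that the group has a faithful matrix representation. It gives local asymptotic stability and an estimate of the region of attraction. A scalar SPR filter has relative degree at most one, so the closed loop rolls off by at most 40 dB per decade. Other designs leave the group: arbitrary-order filters act on the measured vectors in [5], and the observers of [6] evolve in an ambient matrix space. Recent almost global results on the group, such as [7], use static innovations.

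For scalar nonlinearities, it is classical that a slope bound can replace passivity. The frequency inequality used below is a matrix form of conditions due to Yakubovich [8] and developed for phase-locked loops in [9], [10]. In Euclidean space such conditions are generally conservative and are improved by Zames–Falb multipliers [11]. Some classes of scalar loops for which the linear margin is attained are identified in [12]. Kharitenko and Scherer [13] proved that the discrete-time Zames–Falb test becomes necessary when the linear system may be replicated. Their idea of replication is adopted here.

This paper makes three contributions.

1. The observer of [1], unchanged, converges from every initial condition to the critical set whenever the second derivative of the cost is uniformly below $\mu^*(H)$. Under the conditions on critical points stated in Theorem 1, it converges almost globally to the true state. The filters of [1] all have $\mu^*=\infty$, and no matrix representation is needed.
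2. The margin cannot be increased for any stable filter with $H(0)+H(0)^{\mathsf T}>0$, if convergence of every trajectory is required over all groups, metrics, costs, and replications of the filter (Theorem 2). This is the main result. It rests on noncommutativity: away from critical points, the second derivative of the cost need not be symmetric.
3. For Morse costs with a single local minimum and for bounded motions, almost global convergence persists under constant and harmonic disturbances (Theorem 3). Non-SPR filters use a corrected adaptation law, and on $SO(3)$ the original law is shown to fail for scalar filters that are not positive real.

Notation is fixed in Sec. II. The margin and the two main theorems are presented in Sec. III, disturbances in Sec. IV, and a pose example in Sec. V. Sec. VI concludes, and the longer proofs are in the appendices.

## II. Mathematical Preliminaries and Notation

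Let $G$ be a connected Lie group of dimension $n$ with identity $I$. An orthonormal basis of its Lie algebra $\mathfrak g$ gives an isometry $S:\mathbb R^n\to\mathfrak g$ and a right invariant metric. The matrix of the adjoint map in this basis is $\mathrm{Ad}_X$. Euclidean and Frobenius norms are written $|\cdot|$, and the operator norm $\|\cdot\|$. The identity matrix is $\mathbf 1$, the pseudoinverse of $K$ is $K^\dagger$, and $\operatorname{He}K=(K+K^*)/2$.

**Definition 1** (cf. [1]). A smooth, symmetric, right invariant $f:G\times G\to\mathbb R$ is an *error function* if $\phi=f(\cdot,I)$ is proper and bounded below, $\phi(I)=0$, and $I$ is a critical point of $\phi$ with positive definite Hessian.

Define $e:G\to\mathbb R^n$ and $J:G\to\mathbb R^{n\times n}$ by
$$
a^{\mathsf T}e(X)=\tfrac{d}{dt}\Big|_{0}\phi(\exp(tS(a))X),\qquad
J(X)a=\tfrac{d}{dt}\Big|_{0}e(\exp(tS(a))X).
$$
At a critical point, $J$ is symmetric and equals the Hessian. The point is a *strict saddle* if $J$ has a negative eigenvalue there. Convergence is *almost global* if it fails only on a set of initial conditions of measure zero. The following standard fact is used twice.

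**Lemma 1.** Let $\Lambda\ge0$ be an $m\times m$ matrix of rank at least $m-1$. Every critical point $X\ne I$ of $\operatorname{tr}(\Lambda(\mathbf 1-X))$ on $SO(m)$ is a strict saddle.

*Proof.* The matrix $X$ rotates mutually orthogonal planes, with projectors $P_i$, through angles $\theta_i\in(0,\pi]$. The function equals $\sum_i(1-\cos\theta_i)\operatorname{tr}(\Lambda P_i)$, and each trace is positive. Criticality forces $\theta_i=\pi$, where the second derivative in $\theta_i$ is negative. $\square$

## III. Nonlinear Complementary Filter

### A. Observer and Error Dynamics

For the kinematics $\dot X=XS(v)$ with measured velocity $v_y$, the observer of [1] is
$$
\dot{\hat X}=\hat XS(v_y)-S(u)\hat X,\qquad
\dot x_f=A_fx_f+B_fe,\qquad u=C_fx_f+D_fe .
$$
Here $e$ is evaluated at the error $\tilde X=\hat XX^{-1}$. By right invariance, $e$ and $J$ are derivatives of $f(\cdot,X)$ at $\hat X$, so both are computed from the measurements that define the cost. Throughout, $A_f$ is Hurwitz and $(A_f,B_f,C_f,D_f)$ is a minimal realization of $H(s)$. With exact measurements [1, Prop. 1],
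$$
\dot{\tilde X}=-S(u)\tilde X,\qquad \dot x_f=A_fx_f+B_fe,\qquad u=C_fx_f+D_fe. \tag{1}
$$
Along (1), $\dot\phi=-e^{\mathsf T}u$ and $\dot e=-Ju$. Write $\xi=(x_f,e)$.

### B. The Gain Margin

**Definition 2.** A number $\mu>0$ is *admissible* for $H$ if there is $\tau>0$ such that
$$
\operatorname{He}H(j\omega)+\tau\big(\omega^2\mathbf 1-\mu^2H(j\omega)^*H(j\omega)\big)>0\qquad\forall\omega\in\mathbb R. \tag{2}
$$
The margin $\mu^*(H)\in[0,\infty]$ is the supremum of the admissible numbers, or zero if there are none.

Every $\mu\in(0,\mu^*)$ is admissible, and $\mu^*(kH)=\mu^*(H)/k$ for $k>0$. A *replication* $\operatorname{diag}(H,\dots,H)$ has the same margin as $H$.

**Lemma 2.** A number $\mu>0$ is not admissible if and only if there are finitely many frequencies $\omega_i\in\mathbb R$ and nonzero complex vectors $z_i$, at least one pair, such that
$$
\sum_i\operatorname{Re}z_i^*H(j\omega_i)z_i\le0,\qquad
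\sum_i\omega_i^2|z_i|^2\le\mu^2\sum_i|H(j\omega_i)z_i|^2. \tag{3}
$$

*Proof.* Summing the quadratic forms in (2) shows that (3) excludes admissibility. For the converse, consider the points
$$
(1+\omega^2)^{-1}\big(\operatorname{Re}z^*H(j\omega)z,\ \omega^2-\mu^2|H(j\omega)z|^2\big),\qquad \omega\in\mathbb R,\ |z|=1 .
$$
Together with their limit $(0,1)$, they form a compact subset of $\mathbb R^2$. Suppose its convex hull misses the closed negative quadrant. Then a linear functional with nonnegative coefficients is positive on the hull. By compactness both coefficients may be taken positive, which gives (2). Otherwise, a finite convex combination lies in the quadrant. Discarding $(0,1)$ and absorbing the weights into the $z_i$ gives (3). $\square$

**Proposition 1.** The margin is positive if and only if $\operatorname{He}H(0)>0$. In that case it is infinite if and only if
$$
\operatorname{Re}z^*H(j\omega)z>0\quad\text{whenever }H(j\omega)z\ne0. \tag{4}
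$$

*Proof.* Setting $\omega=0$ in (2) gives $\operatorname{He}H(0)>0$. Conversely, this inequality makes $\operatorname{He}H(j\omega)+\tau\omega^2\mathbf 1$ uniformly positive for large $\tau$, so small $\mu$ are admissible.

A pair violating (4) satisfies (3) for large $\mu$. If (4) holds, the first inequality in (3) forces every $H(j\omega_i)z_i$ to vanish. The second then forces $\omega_i=0$, which contradicts $\operatorname{He}H(0)>0$. $\square$

### C. Stability Results

**Theorem 1.** Let $f$ be an error function on a connected Lie group, and consider (1).

(i) If $\|J(I)\|<\mu^*(H)$, then $(I,0)$ is locally exponentially stable.

(ii) If $\sup_G\|J\|<\mu^*(H)$, or if $\mu^*(H)=\infty$, then every trajectory stays in a compact set and $(x_f,e)\to0$. If also $\phi$ is analytic or has isolated critical points, then $\tilde X$ converges to a critical point.

(iii) Under all the hypotheses of (ii), if every critical point other than $I$ is a strict saddle, then convergence to $(I,0)$ is almost global.

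*Proof.* See Appendix A.

The filters of [1] satisfy $\operatorname{He}H(j\omega)>0$ for all $\omega$, so their margin is infinite. Theorem 1 therefore contains [1, Thm. 1]. In particular, on the region given there, the Lyapunov function of [1] excludes every limit except $I$. By Proposition 1, any stable filter with $\operatorname{He}H(0)>0$ is now allowed on costs with bounded $J$, provided its gain is below an explicit threshold. The next theorem shows that this threshold is the best possible.

**Theorem 2.** Let $H$ be a stable $p\times p$ filter with $\operatorname{He}H(0)>0$, and let $\mu>\mu^*(H)$. There exist a compact connected Lie group of dimension divisible by $p$, an orthonormal basis, and an error function with the following properties.

(i) $\sup_G\|J\|<\mu$, and every critical point other than $I$ is a strict saddle.

(ii) With the filter $\operatorname{diag}(H,\dots,H)$, system (1) has a trajectory along which $|e|$ is a nonzero constant.

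*Proof.* See Appendix B.

The two theorems and Proposition 1 give an equivalence.

**Corollary 1.** Let $H$ be stable with $\operatorname{He}H(0)>0$, and let $\mu>0$. The following are equivalent.

(a) $\mu\le\mu^*(H)$.

(b) For every replication of $H$, every connected Lie group of matching dimension, every metric and orthonormal basis, and every error function with $\sup_G\|J\|<\mu$, all trajectories of (1) satisfy $e\to0$.

Statement (b) holds without any bound on $J$ if and only if $H$ satisfies (4).

For a scalar filter, replication just means $H=h\mathbf 1$, as in the designs of [1]. The margin can be far below the linear one. For $a>0$, let
$$
h(s)=\frac{2}{2as^3+2s^2+(2a+1)s+1}.
$$
By Routh's test, the linear loop $s+\lambda h(s)$ is stable for $0<\lambda<(a+1)/4$. However, $h(0)=2$ and $h(j)=-1-j$. The pairs $(\omega_i,z_i)=(0,1)$ and $(1,\sqrt2)$ satisfy (3) with $\mu=1/2$, so $\mu^*\le1/2$ for every $a$.

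## IV. Disturbance Observer

As in [1], let $v_y=v+C_dx_d$, where $\dot x_d=A_dx_d$ and $A_d$ is skew-symmetric. Given $\rho>0$ and a quadratic form $W(x_f,e)$, retain the filter and set
$$
\begin{aligned}
\dot{\hat X}&=\hat XS(v_y-C_d\hat x_d)-S(u)\hat X,\\
\dot{\hat x}_d&=A_d\hat x_d+\rho\,C_d^{\mathsf T}\mathrm{Ad}_{\hat X}^{\mathsf T}\,g,\qquad g=e+J^{\mathsf T}\nabla_eW .
\end{aligned}
$$
The law in [1] is the case $g=e$. With $\tilde x_d=x_d-\hat x_d$ and $L=\mathrm{Ad}_{\tilde XX(t)}C_d$, the errors obey the nonautonomous system
$$
\dot{\tilde X}=S(L\tilde x_d-u)\tilde X,\qquad \dot x_f=A_fx_f+B_fe,\qquad \dot{\tilde x}_d=A_d\tilde x_d-\rho L^{\mathsf T}g. \tag{5}
$$

**Theorem 3.** Let $f$ be an error function with nondegenerate critical points, and let $(C_d,A_d)$ be observable. Assume that $v$ is continuous and that $v$, $\mathrm{Ad}_{X}$, and $\mathrm{Ad}_{X}^{-1}$ are bounded for $t\ge0$. Suppose that one of the following holds.

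(a) $\sup_G\|J\|<\mu^*(H)$, and $W$ is given by Lemma 3 of Appendix A for an admissible $\mu\ge\sup_G\|J\|$.

(b) $H-D_f$ is SPR, $\operatorname{He}D_f\ge0$, and $g=e$.

Then $(I,0,0)$ is locally uniformly exponentially stable for (5). Every trajectory converges to $(X_*,0,0)$ for some critical point $X_*$. If $I$ is the only local minimum of $\phi$, then, for each motion and each initial time, convergence to $(I,0,0)$ is almost global.

*Proof.* See Appendix C.

Case (b) concerns the observer of [1, Thm. 2] itself, for which local asymptotic stability was the known guarantee. In case (a), $g$ depends directly on $e$, so the adaptation path does not inherit the roll-off of $H$. Some correction is unavoidable.

**Proposition 2.** On $SO(3)$ with $S(a)=a^\times$, let $\phi=\frac\lambda2\operatorname{tr}(\mathbf 1-\tilde X)$, $H=h\mathbf 1$, $A_d=0$, $C_d=\mathbf 1$, and $g=e$. If $\operatorname{Re}h(j\nu)<0$ for some $\nu$, then for all $\lambda,\rho>0$ there is a steady spin for which $(I,0,0)$ is unstable.

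*Proof.* Let $X$ spin at rate $\omega$ about a fixed axis. In the variables $(\tilde X,x_f,X\tilde x_d)$, system (5) is autonomous. Identify the plane normal to the axis with $\mathbb C$. The linearization has a mode $\exp(st)$ whenever $(s+\lambda h(s))(s-j\omega)+\rho\lambda=0$, that is, whenever
$$
j\omega=s+\frac{\rho\lambda}{s+\lambda h(s)} .
$$
The real part of the right side is negative near $s=j\nu$ and positive for large real $s$. The open right half-plane with finitely many poles removed is connected, so this real part vanishes at some point of it. The imaginary part there defines $\omega$. $\square$

## V. Pose Estimation Example

Consider the $SE(3)$ example of [1] without velocity disturbance. The landmarks are the standard basis vectors, the cost is least squares, and $H(s)=h(s)J(I)^{-1}$. This amounts to taking the Hessian at $I$ as the inner product and $h\mathbf 1$ as the filter. Choose
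$$
h(s)=\frac{8}{s^2+4s+8},\qquad T(s)=\frac{h(s)}{s+h(s)}=\frac{8}{s^3+4s^2+8s+8}.
$$
Then $T$ is the third-order Butterworth filter with cutoff 2 rad/s, and $h$ is not positive real. For $\tau=1/32$, the left side of (2) equals
$$
\frac{|h(j\omega)|^2}{2048}\Big[(\omega^2-8)^2(\omega^2+16)+64(16-\mu^2)\Big].
$$
At $\omega^2=8$, it equals $\tau|h|^2(16-\mu^2)$ for every $\tau$. Hence $\mu^*=4$.

Move the datum to the centroid of the landmarks, and call the centered landmarks $p_i$. For $\tilde X=(\tilde R,\tilde r)$,
$$
\phi=\operatorname{tr}(\Lambda(\mathbf 1-\tilde R))+\tfrac32|\tilde r|^2,\qquad \Lambda=\sum_ip_ip_i^{\mathsf T}.
$$
The eigenvalues of $\Lambda$ are $1,1,0$, and those of the attitude Hessian $M=\operatorname{tr}(\Lambda)\mathbf 1-\Lambda$ are $1,1,2$. The attitude error obeys (1) on $SO(3)$ with inner product $a^{\mathsf T}Mb$. In standard coordinates, the second derivative of the attitude cost satisfies
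$$
\sum_i(b\times p_i)^{\mathsf T}(a\times\tilde Rp_i)\le(b^{\mathsf T}Mb)^{1/2}(2a^{\mathsf T}Ma)^{1/2}.
$$
Thus $\|J\|\le\sqrt2<4$ for this subsystem. By Theorem 1 and Lemma 1, $\tilde R\to\mathbf 1$ almost globally, and the attitude innovation $u_R$ tends to zero.

The position error satisfies $\dot{\tilde r}=-u_R\times\tilde r-h(s)\tilde r$. This is an exponentially stable linear system with a vanishing perturbation of its coefficients, so $\tilde r\to0$. The pose estimate therefore converges almost globally.

At $8\pi$ rad/s, the lowest noise frequency in that example, $|T|\approx5.0\times10^{-4}$. The second-order design of [1] with the same cutoff has $|T|\approx1.5\times10^{-2}$.

## VI. Conclusion

One frequency-domain number determines which second-derivative bounds guarantee convergence of every trajectory of the higher-order complementary filter, uniformly over Lie groups, metrics, and replications of the filter. Filters of any relative degree can be used below this margin. For Morse costs and bounded motions, they can also be combined with a disturbance observer.

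Exactness is a worst-case statement. A particular group and cost may tolerate a larger gain, and the trajectory in Theorem 2 is not claimed to attract an open set.

## Appendix A: Proof of Theorem 1

The strict Kalman–Yakubovich–Popov (KYP) lemma [14] is used in the following form. Let $\mathcal A$ be Hurwitz, and let $\sigma(\xi,\eta)$ be a real quadratic form. Suppose its Hermitian extension is positive on all pairs $((j\omega\mathbf 1-\mathcal A)^{-1}\mathcal B\eta,\eta)$ with $\eta\neq0$ and $\omega\in\mathbb R\cup\{\infty\}$. Then there is a quadratic form $W$ for which $\sigma-\nabla W^{\mathsf T}(\mathcal A\xi+\mathcal B\eta)$ is positive definite.

**Lemma 3.** Let $\mu$ be admissible. There are a quadratic form $W(\xi)$ and $\tau,\varepsilon>0$ such that, for all $\xi$ and $\nu$,
$$
\nabla_{x_f}W^{\mathsf T}(A_fx_f+B_fe)+\nabla_eW^{\mathsf T}\nu\le e^{\mathsf T}u+\tau(|\nu|^2-\mu^2|u|^2)-\varepsilon|\xi|^2. \tag{6}
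$$
For symmetric $K$ with $\|K\|\le\mu$, define
$$
Q_K(\xi)=W(\xi)+\tfrac12e^{\mathsf T}K^\dagger e\qquad\text{on }\{\xi:e\in\operatorname{range}K\}.
$$
Then $\dot Q_K\le-\varepsilon|\xi|^2$ along $\dot x_f=A_fx_f+B_fe$, $\dot e=-Ku$. The form $Q_K$ is positive definite if $K\ge0$, and takes negative values otherwise.

*Proof.* Append $\dot e=\nu=\eta-e$ to the filter. The resulting system with input $\eta$ is Hurwitz. At frequency $\omega$, the form $e^{\mathsf T}u+\tau(|\nu|^2-\mu^2|u|^2)$ has the matrix (2) divided by $1+\omega^2$. At infinity it has the matrix $\tau\mathbf 1$. The KYP lemma gives (6).

Along the linear system, $\frac{d}{dt}\frac12e^{\mathsf T}K^\dagger e=-e^{\mathsf T}u$ and $|Ku|\le\mu|u|$, so $\dot Q_K\le-\varepsilon|\xi|^2$. It follows that $Q_K$ is nonsingular, since $\dot Q_K$ would vanish at a vector in its kernel. The same holds for $Q_{rK}$ with $0<r\le1$, so the inertia of $Q_{rK}$ does not depend on $r$.

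Setting $e=\nu=0$ in (6) shows that $W(\cdot,0)$ is positive definite, because $A_f$ is Hurwitz. For small $r$, the term $e^{\mathsf T}K^\dagger e/(2r)$ therefore decides the sign as claimed. $\square$

Let $V=\phi+W$. Taking $\nu=-Ju$ in (6) gives
$$
\dot V\le-\varepsilon|\xi|^2\qquad\text{wherever }\|J\|\le\mu. \tag{7}
$$

*Linearization.* Near a critical point $X_*$, write $\tilde X=\exp(S(\delta))X_*$ and $K=J(X_*)$. The linearization of (1) is $\dot\delta=-u$ with $e=K\delta$. Thus $\xi$ follows the linear system of Lemma 3, provided $\mu\ge\|K\|$ is admissible.

At $I$, the form $Q_K$ is a strict Lyapunov function, which proves (i). At a strict saddle, start with $Q_K<0$. Then $\dot Q_K\le-\varepsilon|\xi|^2\le cQ_K$ for some $c>0$, so $\xi$ grows exponentially. The linearization therefore has an eigenvalue with positive real part.

*Boundedness.* Suppose first that $\sup\|J\|\le\mu$ with $\mu$ admissible, and let $\phi_{\min}=\inf\phi$. Taylor's formula along $t\mapsto\exp(-tS(e))\tilde X$, at $t=1/\mu$, gives $|e|^2\le2\mu(\phi-\phi_{\min})$. Lemma 3 with $K=\mu\mathbf 1$ gives $W+|e|^2/(2\mu)\ge c|\xi|^2$ for some $c\in(0,1/(2\mu))$. Hence
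$$
V\ge\phi_{\min}+2\mu c(\phi-\phi_{\min})+c|x_f|^2. \tag{8}
$$
So $V$ is proper, and (7) confines each trajectory to a compact set.

Suppose instead that $\mu^*=\infty$. By Proposition 1, $H$ is positive real. The positive real lemma [15, Lemma 6.2] gives $P>0$ with $\frac{d}{dt}\frac12x_f^{\mathsf T}Px_f\le e^{\mathsf T}u$. The proper function $\phi+\frac12x_f^{\mathsf T}Px_f$ is then nonincreasing. Choose $\mu$ to bound $\|J\|$ on the resulting compact set.

*Convergence.* In both cases (7) holds along the trajectory. Thus $\xi$ is square integrable with bounded derivative, and $\xi\to0$. The limit set of $\tilde X$ is connected and consists of critical points. It is a single point if these are isolated.

If $\phi$ is analytic, let $X_*$ be a limit point. Then $U=V-\phi(X_*)$ decreases to zero. If it reaches zero, the trajectory is constant afterwards, so assume $U>0$. The Łojasiewicz inequality [16] gives $\theta\in[\frac12,1)$ and a neighborhood of $X_*$ on which $|\phi-\phi(X_*)|^\theta\le C|e|$. Since $W$ is quadratic and $\xi$ is bounded, $U^\theta\le C'|\xi|$ there. By (7),
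$$
-\tfrac{d}{dt}U^{1-\theta}\ge c'|u|
$$
for some $c'>0$, and $|u|$ is the speed of $\tilde X$. Once $\tilde X$ is close to $X_*$ and $U$ is small, the remaining path stays in the neighborhood and has finite length. Hence $\tilde X\to X_*$, proving (ii).

*Almost global convergence.* This step follows [18]. Apply the center-stable manifold theorem [17, Thm. III.7] to the time-one map. Each equilibrium with an unstable eigenvalue has an open neighborhood such that the points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension.

Countably many such neighborhoods cover all saddle equilibria. A trajectory converging to a saddle eventually remains in one of them. Its initial condition thus lies in a countable union of preimages of null sets under local diffeomorphisms. This union is null, proving (iii). $\square$

## Appendix B: Proof of Theorem 2

Choose $\mu^*<\mu_1<\mu_2<\mu$, and take pairs $(\omega_i,z_i)$ satisfying (3) for $\mu_1$. The vectors $H(j\omega_i)z_i$ are not all zero, since otherwise (3) would force $\omega_i=0$ and $H(0)z_i=0$. The second inequality in (3) is therefore strict for $\mu_2$.

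Complex spaces are regarded as real ones, with $\langle a,b\rangle=\operatorname{Re}\operatorname{tr}(a^*b)$. The real and imaginary parts of a signal in $\mathbb C^p$ feed two copies of $H$. With a suitable initial filter state, the input $\exp(j\omega t)z$ then produces the output $\exp(j\omega t)H(j\omega)z$.

### Case 1: $\operatorname{He}H(j\omega)\ge0$ for all $\omega$

Every term of the first sum in (3) vanishes. Hence one pair $(\omega,z)$, with $u_0=H(j\omega)z$, satisfies
$$
\operatorname{Re}z^*u_0=0,\qquad |\omega||z|\le\mu_1|u_0|.
$$
Here $\omega\ne0$ because $\operatorname{He}H(0)>0$. Put $\lambda=|\omega||z|/|u_0|\in(0,\mu_1]$.

The vectors $u_0$ and $-j\omega z/\lambda$ have equal length and a real Hermitian inner product. A Hermitian involution, either the identity or a Householder reflection, maps the first to the second. So there is a Hermitian $K$ with eigenvalues in $\{\pm\lambda\}$ and $Ku_0=-j\omega z$.

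Let $\theta_1,\dots,\theta_{2p}$ be orthonormal eigencoordinates of $K$ on $\mathbb R^{2p}$, and let $G$ be the torus obtained by taking each modulo $2\pi$. Choose a smooth, even, $2\pi$-periodic $\varphi$ such that

- $\varphi(0)=0$, $\varphi'>0$ on $(0,\pi)$, and $|\varphi''|\le\lambda$;
- $\varphi''=\lambda$ near $0$, and $\varphi''=-\lambda$ near $\pi$.

Then $\phi=\sum_i\varphi(\theta_i)$ defines an error function satisfying (i). Near one of its critical points, $\phi$ is exactly quadratic with Hessian $K$. After scaling $z$ down, the displacement $K^{-1}\exp(j\omega t)z$ from that point solves (1), and $|e|=|z|$.

### Case 2: $\operatorname{He}H(j\omega)$ has a negative eigenvalue for some $\omega$

The construction stores a rotating matrix of second derivatives in auxiliary coordinates. A constant component of the innovation drives the rotation.

*Step 1: Signals.* Append a small pair with $\operatorname{Re}z^*H(j\omega)z<0$. The first inequality in (3) becomes strict, and the second remains strict for $\mu_2$. Append a last pair $(0,rz_0)$, with $z_0$ a real unit vector. The second inequality then holds strictly for every $r>0$. There are $0<r_1<r_2$ such that the first sum is negative at $r_1$ and positive at $r_2$. Let $r\in[r_1,r_2]$, to be fixed later.

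Let $E$ be the direct sum of one copy of $\mathbb C^p$ for each pair. Stack the $z_i$ into $e_0\in E$ and the $H(j\omega_i)z_i$ into $u_0\in E$, and let $\Omega=\operatorname{diag}(\omega_i\mathbf 1)$. Since $|\Omega e_0|<\mu_2|u_0|$, both vectors can be scaled by one positive factor, continuous in $r$, so that
$$
\frac{|e_0|^2}{\mu_2^2}+\frac{|\Omega e_0|^2}{\mu_2^2|u_0|^2}=1. \tag{9}
$$
Let $\Pi$ be the orthogonal projector onto $\operatorname{range}\Omega$, and let $Z$ be the space of complex linear maps from $E$ to $\operatorname{range}\Omega$.

The last block of $u_0$ is nonzero and has zero frequency. There is thus a real linear functional $\ell$ on $E$, continuous in $r$, with $\ell(\exp(j\Omega t)u_0)=1$ for all $t$. Define a skew-symmetric operator on $Z$ by
$$
\Xi(\Psi)=j\big(|u_0|^2\Omega^\dagger\Psi-\Omega\Psi+\Psi\Omega\big).
$$

*Step 2: Group and metric.* Write $\mathbb R^m=\mathbb R\oplus E\oplus Z$, with elements $\psi=(\psi_0,\psi_1,\Psi)$, and let $y=(1,0,0)$. Take $G=SO(m)$. Fix $\gamma>0$ with $\mu_2(1+\gamma)<\mu$, and let $\kappa>0$ be small. For $a\in E$ and $c\in Z$, define
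$$
\begin{aligned}
S(a)\psi&=\big(-\gamma\langle a,\psi_1\rangle,\ \ \gamma\psi_0a+\Psi a,\ \ \ell(a)\Xi(\Psi)-\Pi\psi_1a^*\big),\\
S(c)\psi&=\kappa\big(-\langle c,\Psi\rangle,\ \ 0,\ \ \psi_0c\big).
\end{aligned}
$$
These maps are skew-symmetric, because $\langle\psi_1,\Psi a\rangle=\langle\Psi,\Pi\psi_1a^*\rangle$. They send $y$ to $(0,\gamma a,0)$ and $(0,0,\kappa c)$, so they span a complement of the stabilizer algebra $\mathfrak{so}(m-1)$ of $y$. Take their standard real coordinates, add $\kappa$ times a fixed basis of the stabilizer algebra, and declare the resulting basis orthonormal.

Each $\mathbb C^p$ block of $E$ feeds two copies of $H$. So does each $\mathbb C^p$ block of each column of an element of $Z$. Since $2p$ divides $m-1$, the $(m-1)(m-2)/2$ stabilizer coordinates also split into groups of $p$.

*Step 3: Cost.* Let $\sigma=\mu_2/\gamma$ and $\phi_0(X)=\sigma(1-\psi_0)$, where $\psi=Xy$. Its gradient has components
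$$
e_E=\mu_2\psi_1,\qquad e_Z=\sigma\kappa\Psi,
$$
and vanishes in the stabilizer directions. The block of $J$ from $E$ to $E$ is
$$
a\mapsto\mu_2(\gamma\psi_0a+\Psi a),
$$
whose norm is at most $\mu_2(1+\gamma)$ because $|\psi|=1$. Every other block is $O(\kappa)$, uniformly in $X$ and $r$. Thus $\sup\|J\|<\mu$ for small $\kappa$.

*Step 4: Trajectory.* Set
$$
u_E=\exp(j\Omega t)u_0,\qquad \psi_0=0,\qquad
\psi_1=\frac{\exp(j\Omega t)e_0}{\mu_2},\qquad
\Psi=-\frac{j\Omega\psi_1u_E^*}{|u_0|^2}.
$$
By (9), $|\psi|=1$. The signal $u_E$ is the steady-state filter response to $e_E$. Each column block of $\Psi$ oscillates at a single frequency $\omega_i-\omega_l$. Let $u_Z$ be the steady-state response to $e_Z$, and keep the stabilizer channels at rest. Then $\langle e_Z,u_Z\rangle$ is constant in time, continuous in $r$, and $O(\kappa^2)$ uniformly in $r$.

It remains to verify the three components of $\dot\psi=-S(u)\psi$. The $E$ component holds because
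$$
-\Psi u_E=j\Omega\psi_1=\dot\psi_1 .
$$
For the $Z$ component, $\ell(u_E)=1$ and $j|u_0|^2\Omega^\dagger\Psi=\Pi\psi_1u_E^*$, so
$$
-\Xi(\Psi)+\Pi\psi_1u_E^*=j(\Omega\Psi-\Psi\Omega)=\dot\Psi .
$$
The scalar component requires
$$
\langle e_0,u_0\rangle+\langle e_Z,u_Z\rangle=0 .
$$
The first term is independent of $\kappa$, negative at $r_1$, and positive at $r_2$. For small $\kappa$, the intermediate value theorem supplies a suitable $r$. Fix these values.

Solve $\dot{\tilde X}=-S(u(t))\tilde X$ from any $\tilde X(0)\in SO(m)$ with $\tilde X(0)y=\psi(0)$. By uniqueness, $\tilde X(t)y=\psi(t)$. This is a trajectory of (1) for the cost $\phi_0$, and $|e|$ is a nonzero constant along it.

*Step 5: Nondegeneracy.* Choose a smooth $\chi\ge0$ that equals $0$ on $[-1,\frac12]$ and $1$ on $[\frac34,1]$. Set
$$
\phi(X)=\phi_0(X)+\beta\chi(\psi_0)\operatorname{tr}(\mathbf 1-X),\qquad\beta>0 .
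$$
The trajectory is unaffected, since it lies in $\psi_0=0$. As $\phi(X^{-1})=\phi(X)$, the function $f(\hat X,X)=\phi(\hat XX^{-1})$ is symmetric and right invariant.

For small $\beta$, compactness preserves $\sup\|J\|<\mu$ and the absence of critical points in $-1<\psi_0\le\frac34$. The critical points with $\psi_0=-1$ are strict saddles. Where $\psi_0>\frac34$,
$$
\phi=\operatorname{tr}(\Lambda(\mathbf 1-X)),\qquad\Lambda=\sigma yy^{\mathsf T}+\beta\mathbf 1>0 .
$$
So the Hessian at $I$ is positive definite, and Lemma 1 covers the remaining critical points. $\square$

## Appendix C: Proof of Theorem 3

In case (a), put $\zeta=\xi$. In case (b), put $\zeta=x_f$ and $W=\frac12x_f^{\mathsf T}Px_f$. Here $P>0$ satisfies $PA_f+A_f^{\mathsf T}P<0$ and $PB_f=C_f^{\mathsf T}$, as in [1, Lemma 1]. In that case $\nabla_eW=0$, and $B_f$ is injective because $H(0)-D_f$ is nonsingular.

In both cases $V=\phi+W$ is proper, by (8) in case (a). The disturbance adds $g^{\mathsf T}L\tilde x_d$ to $\dot V$, and the adaptation law cancels this term. Thus, for some $\varepsilon>0$,
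$$
\tfrac{d}{dt}\Big(V+\frac{|\tilde x_d|^2}{2\rho}\Big)\le-\varepsilon|\zeta|^2. \tag{10}
$$

*Convergence.* All states are bounded by (10). The assumptions on the motion make $L$, $\dot L$, $\dot\xi$, and $\ddot\xi$ bounded. Barbalat's lemma gives $\zeta\to0$. In case (b) it also gives $\dot x_f\to0$, and hence $e\to0$. So $\xi\to0$, and $\tilde X$ converges to a critical point $X_*$.

A further application gives $\dot e=J(L\tilde x_d-u)\to0$. Since $u\to0$, $J(X_*)$ is invertible, and $\mathrm{Ad}_X^{-1}$ is bounded, $C_d\tilde x_d\to0$. Also $g\to0$. Choose $F$ so that $A_d-FC_d$ is Hurwitz. Then $\dot{\tilde x}_d=(A_d-FC_d)\tilde x_d+o(1)$, so $\tilde x_d\to0$.

*A uniform estimate near each equilibrium.* Let $K=J(X_*)$, write $\tilde X=\exp(S(\delta))X_*$, and set $z=(\delta,x_f,\tilde x_d)$. Define
$$
Q(z)=\tfrac12\delta^{\mathsf T}K\delta+W(x_f,K\delta)+\frac{|\tilde x_d|^2}{2\rho}.
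$$
This form is positive definite at $X_*=I$ and takes negative values at a saddle. That follows from Lemma 3 in case (a) and is immediate in case (b).

The calculation giving (10) also gives $\dot Q\le-\varepsilon|\zeta|^2$ along the linearization of (5). There is $c>0$ such that all solutions of the linearization satisfy
$$
Q(z(t+1))\le Q(z(t))-2c|z(t)|^2\qquad\forall t\ge0. \tag{11}
$$
Otherwise, there are solutions with $|z_k(t_k)|=1$ and $\int_{t_k}^{t_k+1}|\zeta_k|^2\,dt\to0$. The matrix $\mathrm{Ad}_{X(t)}$ is bounded and Lipschitz in time, with bounded inverse. By the Arzelà–Ascoli theorem, a subsequence of the shifted solutions and coefficients converges on $[0,1]$.

The limit solves a system of the same form, with $L=N(t)C_d$ and $N(t)$ invertible, and has $\zeta\equiv0$. Then $\xi\equiv0$ and $\delta\equiv0$. This gives $C_d\tilde x_d\equiv0$ and $\dot{\tilde x}_d=A_d\tilde x_d$. Observability forces $z\equiv0$, contradicting $|z(0)|=1$.

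The second derivatives in $z$ of the nonlinear vector field are bounded near $z=0$, uniformly in $t$. The difference $\Delta$ of two nonlinear solutions in a ball of radius $r$ therefore obeys the linearization with an $O(r)$ perturbation of its coefficients. For small $r$, Gronwall's inequality and (11) give
$$
Q(\Delta(t+1))\le Q(\Delta(t))-c|\Delta(t)|^2. \tag{12}
$$
At $I$, taking one of the solutions to be zero proves local uniform exponential stability.

*Almost global convergence.* The last step is a standard cone argument. If $I$ is the only local minimum, every other critical point is a saddle. At such a point, fix $z_-$ with $Q(z_-)<0$. Let $\mathcal S_k$ be the closed set of states at integer time $k$ whose solutions remain in the closed ball of radius $r$ thereafter.

Suppose two points of $\mathcal S_k$ differ by a nonzero multiple of $z_-$. Then $Q(\Delta(k))<0$. Since $|\Delta|^2\ge-Q(\Delta)/C$ for a constant $C>0$, (12) gives $Q(\Delta(k+i))\to-\infty$, which is impossible in a bounded ball.

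So $\mathcal S_k$ meets each line parallel to $z_-$ at most once, and it is null by Fubini's theorem. Its preimage under the flow from the initial time is also null. The union over all $k$ and the countably many saddles contains every initial condition that fails to converge to $(I,0,0)$. $\square$

## References

[1] D. E. Zlotnik and J. R. Forbes, "Higher-order nonlinear complementary filtering on Lie groups," arXiv:1804.02414, 2018.

[2] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] C. Lageman, J. Trumpf, and R. Mahony, "Gradient-like observers for invariant dynamics on a Lie group," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] A. Khosravian, J. Trumpf, R. Mahony, and C. Lageman, "Observers for invariant systems on Lie groups with biased input measurements and homogeneous outputs," *Automatica*, vol. 55, 2015.

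[5] L. Benziane, A. El Hadri, A. Seba, A. Benallegue, and Y. Chitour, "Attitude estimation and control using linear-like complementary filters: Theory and experiment," arXiv:1503.02718, 2015.

[6] D. E. Chang, "Design of globally exponentially convergent continuous observers for velocity bias and state for systems on real matrix groups," arXiv:1909.10179, 2019.

[7] A. Melis, S. Berkane, R. Mahony, and T. Hamel, "Complementary filtering on SO(3) for attitude estimation with scalar measurements," arXiv:2604.08099, 2026.

[8] V. A. Yakubovich, "The method of matrix inequalities in the stability theory of nonlinear control systems II," *Autom. Remote Control*, vol. 26, 1965.

[9] G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis*. World Scientific, 1996.

[10] A. V. Proskurnikov and V. B. Smirnova, "Constructive estimates of the pull-in range for synchronization circuit described by integro-differential equations," *Proc. IEEE ISCAS*, 2020.

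[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[12] J. Zhang, H. Tugal, J. Carrasco, and W. P. Heath, "Absolute stability of systems with integrator and/or time delay via off-axis circle criterion," *IEEE Control Syst. Lett.*, 2018.

[13] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv preprint, 2022.

[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[15] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[16] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES notes, 1965.

[17] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[18] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," *Proc. ITCS*, 2017.
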